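# The secretary problem with missing observations: a proof by imitation

Claude

*Autonomous unpublished manuscript*

**Abstract** An employer sees $N$ applicants in random order. Each is independently available with probability $p$, where $0<p<1$, and only available applicants can be ranked or hired. Ramsey showed that, when the goal is to hire the best of all $N$ applicants, the optimal strategy is given by strictly increasing thresholds. We deduce this theorem from a single comparison, in which an employer in one state imitates the optimal strategy for another. The proof uses neither the optimality equation nor induction, and it also shows that consecutive thresholds differ by at least $\lfloor 1/p\rfloor$. Combined with a sign-change argument, the same imitation proves Ramsey's proposed form of the optimal strategy for hiring the best available applicant.

*2020 Mathematics Subject Classification:* 60G40; 62L15.

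*Key words and phrases:* secretary problem, missing observations, threshold strategy, coupling.

## 1. Introduction

We consider an employer (she) with one position to fill and a known number $N$ of applicants (each referred to as he), who arrive in uniformly random order. Each applicant is available with probability $p$, where $0<p<1$, independently of the other applicants and of the ranking. An available applicant is interviewed and ranked against the earlier interviewees. He must then be hired or rejected for good. The employer sees an unavailable applicant go by, but cannot hire him and learns nothing about his rank. In Model One she wins if she hires the best of all the applicants. In Model Two she wins if she hires the best available one.

The case $p=1$ is the classical secretary problem (see Gilbert and Mosteller [4]). Smith [9] and Tamaki [10] allow applicants to be unavailable, but let the employer rank all of them. The two models above were studied by Ramsey [7], who attributes the second to [10]. His main theorem [7, Theorem 2.3] describes the optimal strategy in Model One. To prove it, he sets up the optimality equation and bounds the diagonal increments of its solution by an induction, with a separate calculation for each branch of the maximum in that equation. He also needs a second monotonicity result, obtained by letting the employer ignore an applicant. We know of no other earlier proof. For Model Two he supports a similar description by an intuitive argument and numerical evidence [7, Proposition 3.1].

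We replace the optimality equation and both auxiliary results by one inequality. An employer who has held fewer interviews meets a new best applicant more often. By disregarding some of these at random, she can therefore copy an employer who has held more interviews, and the cost of doing so can be read off directly.

Arguments by imitation are well known, and Ramsey's device of ignoring an applicant is one example. The closest in purpose that we know is due to Kesselheim, Psomas and Vardi [6, Lemmas 10 and 11]. They prove monotonicity in the number of interviews for a secretary problem with random departures, by treating a random future applicant as if he had already arrived. This gives a multiplicative bound. The thinning used here gives an additive bound that also allows the horizons to differ, and this yields the strict increase of the thresholds.

Model Two is a discrete analogue of the problem of Cowan and Zabczyk [2], in which arrivals form a Poisson process (see also Derbazi [3]). As in those papers, our treatment of this model compares stopping now with stopping at the next opportunity.

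Section 2 contains the whole proof of Ramsey's theorem, followed by an example. Section 3 is a further application of the method, to Model Two. Section 4 concludes.

## 2. Model One

An interviewee who is better than all the earlier interviewees is called a *candidate*. Only a candidate is worth hiring. The search is in *state* $(i,j)$ when $i$ applicants are still to come and $j$ have been interviewed, including the current one if he is available. Decisions are taken in states with $i\ge 0$, $j\ge 1$ and $i+j\le N$, and we consider only these.

### 2.1. The Expected Reward

Condition on which applicants are available. List these first, in order of arrival, and then the others. The list is in uniformly random order, so the relative ranks along it are independent, the $n$-th being uniform on $\{1,\dots,n\}$ (Rényi [8]). Hence, whatever has been observed before, the $n$-th interviewee is a candidate with probability $1/n$. If he is one, he is the best of all the applicants with probability

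$$\prod_{t=n+1}^{N}\Big(1-\frac1t\Big)=\frac nN. \tag{1}$$

We may thus give the employer a *score* of $n$ for hiring a candidate at the $n$-th interview, and $0$ for hiring nobody. Let $V_{i,j}$ be the optimal expected score from continuing the search in state $(i,j)$. In the notation of [7], $V_{i,j}=Nv_{i,j}$. A strategy only needs to be told which applicants are available and which are candidates. Tossing coins cannot raise the optimal score, because a randomized strategy is a mixture of ordinary ones.

As in [7], ties are resolved in favour of hiring. A candidate is therefore accepted in state $(i,j)$ if and only if $V_{i,j}\le j$. We call such a state *accepting* and any other state *rejecting*.

### 2.2. Form of the Optimal Strategy

**Theorem 2.1.** *For any states $(i,j)$ and $(k,l)$ with $j\le l$,*

$$V_{k,l}-V_{i,j}\le\max\{\,l-j,\ p(k-i)\,\}. \tag{2}$$

**Proof.** Let $S$ be an optimal strategy for continuing from $(k,l)$. An employer continuing from $(i,j)$ reports each applicant to $S$ and hires when $S$ does. Her reports are truthful, with one exception: if her $s$-th further interviewee is a candidate, she tosses a coin and calls him a candidate only with probability $(j+s)/(l+s)$. Whatever the past, $S$ thus hears of a candidate at this interview with probability

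$$\frac1{j+s}\cdot\frac{j+s}{l+s}=\frac1{l+s},$$

exactly as in a search from $(k,l)$. If her applicants run out first, let $S$ finish its search on simulated ones. Then the expected score of $S$ is $V_{k,l}$, while hers is at most $V_{i,j}$.

If $S$ hires one of her applicants, he is a true candidate, and the two scores $l+s$ and $j+s$ differ by $l-j$. Otherwise she scores $0$, and $S$ is left with $\max\{k-i,0\}$ applicants. Each of these adds at most $p\cdot\frac1n\cdot n=p$ to its conditional expected score, where $n$ is the number his interview would have. Taking expectations gives (2). ∎

The main theorem now follows. Apart from the bound $\lfloor 1/p\rfloor$, it is Theorem 2.3 of [7].

**Theorem 2.2 (Form of the optimal strategy).** *In Model One, for every $N$ and $0<p<1$:*

1. *A candidate in position $N-1$ is always accepted.*
2. *There are integers $m\ge0$ and $i_1^*,\dots,i_m^*$ such that a candidate in state $(i,j)$ is always accepted when $j>m$, and is accepted if and only if $i\le i_j^*$ when $j\le m$.*
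3. *For $1\le j<m$ we have $i_{j+1}^*>i_j^*$. In fact, $i_{j+1}^*-i_j^*\ge\lfloor 1/p\rfloor$.*

**Proof.** Adding the inequality $V_{i,j}\le j$ to (2) shows that

$$(i,j)\text{ accepting},\quad j\le l,\quad p(k-i)\le l-j\quad\Longrightarrow\quad (k,l)\text{ accepting}. \tag{3}$$

Part 1 holds because $V_{1,j}=p<j$.

For Part 2, let $i_j^*$ be the largest $i$ for which $(i,j)$ is accepting. It exists because $V_{0,j}=0$. By (3) with $l=j$, the state $(i,j)$ is accepting exactly when $i\le i_j^*$. Take $m$ to be the largest $j$ occurring in a rejecting state, or $0$ if there is none.

For Part 3, let $j<m$. Some state $(k,m)$ is rejecting, so by (3) the state $(k,j+1)$ is rejecting too. Hence $(i_{j+1}^*+1,\,j+1)$ is a state, and it is rejecting. Since $(i_j^*,j)$ is accepting, (3) forces

$$p\,(i_{j+1}^*+1-i_j^*)>1 .$$

The integer $i_{j+1}^*-i_j^*$ thus exceeds $1/p-1$, so it is at least $\lfloor 1/p\rfloor\ge1$. ∎

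**Note.** By (3), the state $(N-j,j)$ is rejecting exactly when $j\le m$. So $m$ has the same meaning as in [7]: it counts the applicants who are rejected regardless of rank when everyone turns out to be available.

### 2.3. Example

Take $N=6$ and $p=3/4$. Each remaining applicant adds at most $p$ to the expected score, so $(i,j)$ is accepting whenever $pi\le j$. This covers $(1,1)$, $(2,2)$ and all states with $j\ge3$. When continuing from $(2,1)$, $(3,2)$ or $(4,2)$, it is therefore optimal to hire the next candidate. Evaluating this strategy gives

$$V_{2,1}\approx1.219>1,\qquad V_{3,2}\approx1.758<2,\qquad V_{4,2}\approx2.125>2 .$$

Hence $m=2$, $i_1^*=1$ and $i_2^*=3$.

## 3. Model Two

The employer now wins if she hires the best available applicant. States and candidates are defined as before.

### 3.1. The Expected Reward

In state $(i,j)$, let $X_i\sim\mathrm{Bin}(i,p)$ be the number of available applicants still to come. Given $X_i$, a candidate at the $s$-th further interview is the best available applicant with probability $(j+s)/(j+X_i)$. This is (1) with the product ending at $j+X_i$. We take this ratio as the score for hiring him. The expected score from hiring a current candidate is then

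$$r_{i,j}=\mathbf E\Big(\frac{j}{j+X_i}\Big).$$

Let $u_{i,j}$ be the optimal expected score from continuing. The state $(i,j)$ is now called accepting when $u_{i,j}\le r_{i,j}$.

For $1\le s\le X_i$, the next candidate appears at the $s$-th further interview with probability $\frac{j}{j+s-1}\cdot\frac1{j+s}$. The expected score from hiring the next candidate is therefore

$$c_{i,j}=\mathbf E\Big(\frac{j}{j+X_i}\sum_{s=1}^{X_i}\frac1{j+s-1}\Big)\le u_{i,j}. \tag{4}$$

### 3.2. Form of the Optimal Strategy

The following statement was proposed in [7, Proposition 3.1]. Besides imitation, its proof uses two standard ideas, both carried out in full below. They are the variation-diminishing property of the binomial kernel (Karlin [5]) and the look-ahead argument for monotone stopping problems (Chow, Robbins and Siegmund [1]).

**Theorem 3.1.** *In Model Two, for every $N$ and $0<p<1$, if $(i,j)$ is accepting, then so is every state $(k,l)$ with $k\le i$ and $l\ge j$. A candidate in position $N$ is always accepted, and the optimal strategy has the form in Part 2 of Theorem 2.2, with $i_1^*\le\dots\le i_m^*$.*

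**Proof.** *Increasing $j$.* Let $l\ge j$. An employer continuing from $(i,j)$ imitates an optimal strategy for continuing from $(i,l)$, as in Theorem 2.1. Write $X=X_i$. If the $s$-th further interviewee is hired, the two scores differ by

$$\frac{l+s}{l+X}-\frac{j+s}{j+X}=\frac{(l-j)(X-s)}{(l+X)(j+X)}\le\frac{l}{l+X}-\frac{j}{j+X}.$$

If nobody is hired, they differ by $0$ and the same bound holds. Thus $u_{i,l}-u_{i,j}\le r_{i,l}-r_{i,j}$, so $(i,l)$ is accepting whenever $(i,j)$ is.

*Decreasing $i$.* Let $(i,j)$ be accepting, so that $r_{i,j}\ge c_{i,j}$. For $0\le k\le i$, (4) gives

$$r_{k,j}-c_{k,j}=(1-p)^k\sum_{x=0}^{i}\binom kx a_x,\qquad a_x=\Big(\frac p{1-p}\Big)^{x}\frac j{j+x}\Big(1-\sum_{s=1}^x\frac1{j+s-1}\Big).$$

The last factor of $a_x$ decreases from $1$ as $x$ grows. Hence there is some $b\in\{0,\dots,i\}$ with $a_x\ge0$ for $x\le b$ and $a_x<0$ for $b<x\le i$. The weights $w_x=\binom kx/\binom ix$ are non-negative and non-increasing in $x$, so $w_xa_x\ge w_ba_x$. It follows that

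$$\sum_{x=0}^i\binom kx a_x\ \ge\ w_b\sum_{x=0}^i\binom ix a_x\ \ge\ 0,$$

that is, $r_{k,j}\ge c_{k,j}$ for every $k\le i$.

Suppose that $(k,j)$ is rejecting for some $k\le i$, and take the least such $k$. By the first step, every state $(k',l)$ with $k'<k$ and $l\ge j$ is accepting. When continuing from $(k,j)$, it is thus optimal to hire the next candidate. Hence $u_{k,j}=c_{k,j}\le r_{k,j}$, a contradiction. The two steps together prove the first assertion.

Finally, $(0,j)$ is accepting because $u_{0,j}=0$. Define $i_j^*$ and $m$ as in Theorem 2.2. For $j<m$, the pair $(i_{j+1}^*+1,\,j+1)$ is again a rejecting state. So is $(i_{j+1}^*+1,\,j)$, which gives $i_j^*\le i_{j+1}^*$. ∎

## 4. Conclusion

The form of the optimal strategy in Model One has a short explanation. One more past interview raises the score from stopping by exactly $1$. It raises the score from continuing by at most $1$, even if $\lfloor 1/p\rfloor$ applicants are also added to the end of the sequence. The reason is that the two advantages never count together: the added applicants matter only if nobody is hired before them.

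In Model Two we have shown that the thresholds are non-decreasing, as proposed in [7]. It would be interesting to know whether an imitation between different horizons also gives a positive lower bound on their spacing.
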